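# The Modified p-Centre Problem—How Many Maximal Sets Must Be Kept?

Claude

*Autonomous unpublished manuscript*

Drezner solved the modified p-centre problem on the plane from a list of $O(n^2)$ maximal sets that does not depend on the importance of the $n$ demand points. We ask how short such a list can be, in the worst case, if it need only guarantee a fraction $\alpha$ of the optimal coverage. There is a threshold at $\alpha=1/2$. For fixed $\alpha<1/2$, a linear number of sets suffices. For $\alpha=1/2+\delta$, $\Omega(\delta^3n^2)$ sets may be needed, even with equal weights, and for large $n$ this is best possible up to a power of $\log(1/\delta)$. At $\alpha=1/2$, with unequal weights allowed, the number is superlinear but subquadratic.

## INTRODUCTION

A continuous location problem is often solved in two stages. A finite list of sites is prepared from the geometry, and the facilities are then selected from the list. One list can serve many purposes. An ambulance service, for example, may prepare its list of waiting places once and select from it again whenever the pattern of calls or the number of vehicles changes.

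Let demand point $i$, for $i=1,\dots,n$, have location $a_i$ and weight $w_i>0$, and let $D_i(x)=w_i|x-a_i|$. Given $F_0>0$, a point $x$ *covers* demand point $i$ if it lies in the disk

$$B_i=\{x\mid D_i(x)\le F_0\}.$$

Each demand point also has an importance $c_i\ge0$. The modified p-centre problem of Drezner [1], also called the planar maximal covering problem, is:

$$\underset{x_1,\dots,x_p}{\text{maximize}}\ \sum\{c_i\mid x_j\in B_i\text{ for some }j\}.\tag{1}$$

A *maximal set* is a set of demand points that can be covered by one point and is contained in no larger such set. (We use the weak inequality $D_i\le F_0$ throughout.) Drezner [1, 2] bounds the number of maximal sets by $n(n-1)$ for a given $F_0$, and by $n(n^2+5)/6$ over all $F_0$. One site for each maximal set solves (1) for every $p$ and all importances. We study how far these numbers can be reduced if some coverage is given up.

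*Definition 1: α-dominating set*

Let the disks be given. A finite set $H$ of sites is *α-dominating* if, for every $p$ and all importances, some choice of at most $p$ sites of $H$ attains at least $\alpha$ times the optimal value of (1). Let $m(\alpha,n)$ be the least number such that every problem with $n$ demand points has an α-dominating set of at most that size.

A site can always be moved so that it covers a maximal set. Thus $m(\alpha,n)$ is the number of maximal sets that must be kept in the worst case. Our bounds are given in Table 1. All implied constants are absolute.

TABLE 1. BOUNDS ON $m(\alpha,n)$

| $\alpha$ | Lower bound | Upper bound (any weights) |
|---|---|---|
| $1/2-\varepsilon$ | $n$ (equal weights) | $O(\varepsilon^{-4}n)$ |
| $1/2$ | $\Omega(n^{36/35})$ (two different weights) | $O(n^{35/18}\log^5n)$ |
| $1/2+\delta$ | $\Omega(\delta^3n^2)$ (equal weights) | $O(\delta^3n^2\log^8(1/\delta)+\delta^{-24}n^{3/2}\log n)$ |

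We also show that, for fixed $\alpha>1/2$ and unequal weights, a list valid for all $F_0$ may need $\Omega(n^3)$ sites. So neither of Drezner's counts can be improved in order of magnitude, even if 49% of the coverage may be lost.

Exact lists of this kind are called finite dominating sets [3]. Church [4] gave one of quadratic size for equal weights, and Callaghan, Salhi and Nagy [5] accelerated Drezner's p-centre algorithm in practice. When the importances are known beforehand, good approximation algorithms are available [6–8]. Our lower bounds concern lists fixed before the importances are known, and are not bounds on the running time of such algorithms. We know of no earlier bounds on $m(\alpha,n)$ for $1/2\le\alpha<1$ beyond the quadratic upper bound inherited from the exact lists.

## DOMINATING SETS

We say that $H$ *serves $x$ at level $\alpha$* if some probability distribution on $H$ gives mass at least $\alpha$ to every disk containing $x$.

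*Lemma 1:*

$H$ is α-dominating if and only if it serves every point at level $\alpha$.

*Proof:*

Suppose that every point is served. Replace each facility of an optimal solution by a random site drawn from its distribution. Each covered demand point stays covered with probability at least $\alpha$, so some outcome attains the required value.

Conversely, take $p=1$ and let the importances be any probability vector on the disks containing $x$. The optimal value is 1, so some site attains $\alpha$. The minimax theorem gives the distribution. □

It is enough to serve one point for each maximal set. Hence the least size of an α-dominating set depends only on which subfamilies of the disks have a common point. The same applies to families that include half-planes.

*Lemma 2:*

A finite family of closed disks and closed half-planes can be replaced by a family of disks with the same intersecting subfamilies. Equal disks remain equal, and all the half-planes become disks of one radius.

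*Proof:*

Choose a point in each non-empty intersection. Enlarge every member by the same small distance. Empty intersections remain empty: by compactness if a disk is involved, and by Farkas' lemma otherwise. For all large $\rho$, each enlarged half-plane contains a disk of radius $\rho$ that holds all chosen points of the original half-plane. Use these disks and the enlarged original disks. □

*Theorem 1:*

For $0<\varepsilon<1/2$, $\;n\le m(1/2-\varepsilon,n)=O(\varepsilon^{-4}n)$.

*Proof:*

Disjoint disks give the lower bound. For the upper bound take, for each disk of radius $r$, the points of a square grid of spacing $\varepsilon^2r$ within distance $2r$ of its centre.

Given $x$, scale so that the smallest disk containing it has radius 1. Move from $x$ a distance $\varepsilon$ in a uniformly random direction, to a point $y$. Choose a site within $\varepsilon^2$ of $y$.

Any disk containing $x$ includes a unit disk containing $x$. Let the centre $o$ of the latter be at distance $d\le1$ from $x$. If $d=0$, the site lies in the disk. Otherwise, suppose that the angle $oxy$ has cosine at least $3\varepsilon/2$. Then

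$$|y-o|^2\le d^2-3\varepsilon^2d+\varepsilon^2\le\max\{\varepsilon^2,1-2\varepsilon^2\}\le(1-\varepsilon^2)^2,$$

and again the site lies in the disk. This event has probability $1/2-\arcsin(3\varepsilon/2)/\pi\ge1/2-\varepsilon$. □

## LOWER BOUNDS

### Above the threshold

We use the grid with which Erdős showed that the Szemerédi–Trotter bound [9] cannot be improved (see also Matoušek [10]). Let $0<\delta\le1/2$ and $k=\lfloor1/(2\delta)\rfloor+1$. Then $k\le1/\delta$ and

$$\frac{k+1}{2k}<\frac12+\delta.\tag{2}$$

A positive proportion of integer pairs are coprime, so there are $k$ pairwise non-parallel integer vectors of length $O(\sqrt k)$. Let $V$ consist of these vectors and their negatives.

*Theorem 2:*

For $0<\delta\le1/2$, $\;m(1/2+\delta,n)=\Omega(\delta^3n^2)$, even with equal weights.

*Proof:*

For $v\in V$ and $z\in\{1,\dots,u\}^2$, take the half-plane $\{x\mid v\cdot x\le v\cdot z\}$. There are at most $Cuk^{3/2}$ different half-planes, for a constant $C$.

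Fix $z$. Give importance 1 to its $2k$ half-planes and 0 to the others. The point $z$ covers all $2k$. Any other point lies on at most one of the $k$ boundary lines, so it covers at most $k+1$. By (2), a $(1/2+\delta)$-dominating set contains all $u^2$ points $z$.

Take $u=\lfloor n/(Ck^{3/2})\rfloor$, apply Lemma 2, and repeat demand points until there are $n$. If $u=0$, then $\delta^3n^2=O(1)$ and there is nothing to prove. □

*Theorem 3:*

For $0<\delta\le1/2$, there are $n$ weighted demand points for which any set that is $(1/2+\delta)$-dominating for every $F_0$ has $\Omega(\delta^{9/2}n^3)$ sites.

*Proof:*

Choose a vector $\xi\ne0$ with $u|\xi|<1$ and $|v\cdot\xi|<1$ for all $v\in V$. The $u^3$ points $z+t\xi$, where $z\in\{1,\dots,u\}^2$ and $t\in\{1,\dots,u\}$, are distinct. For $v\in V$ and each integer $j$ of the form $v\cdot z-t$, let

$$f_{v,j}(x)=\frac{v\cdot x-j}{1+v\cdot\xi}.$$

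There are $O(uk^{3/2})$ such functions. For each of them, written as $f(x)=g\cdot x+b$, place a demand point of weight $|g|$ at $-(\rho+b)g/|g|^2$. Its weighted distance satisfies $D(x)\ge\rho+f(x)$ everywhere. For fixed $x$, the difference tends to zero as $\rho\to\infty$.

Fix $x_0=z+t\xi$, and consider the $2k$ demand points with $j=v\cdot z-t$. For these,

$$f_{v,j}(x)=t+\frac{v\cdot(x-x_0)}{1+v\cdot\xi}.$$

Let $\eta>0$ and $F_0=\rho+t+\eta$. For large $\rho$, the point $x_0$ covers all $2k$ of them. By (2), some site $h$ covers at least $k+2$. Therefore $|v\cdot(h-x_0)|\le2\eta$ for two non-parallel vectors $v$. If $\eta$ is small enough, the $u^3$ points $x_0$ require different sites. Choose $u$ as in Theorem 2. □

### At the threshold

Half-planes alone are easily served at level $1/2$, by two distant sites on opposite sides of $x$. The next construction adds small disks that force two such sites to be near $x$.

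*Theorem 4:*

$m(1/2,n)=\Omega(n^{36/35})$, even with only two different weights.

*Proof:*

For an integer $s\ge2$, set

$$\eta=1/(20s^2),\qquad u=18s^4,\qquad\Lambda=u/\eta,\qquad q=s^{17}.$$

A *block* consists of the $4s$ unit disks with centres

$$(3\eta i\pm(1-\eta),\,0)\quad\text{and}\quad(0,\,3\eta j\pm(1-\eta)),\qquad1\le i,j\le s.$$

Call the intersection of the four disks belonging to $(i,j)$ a *spot*. It lies in the square of side $2\eta$ centred at $(3\eta i,3\eta j)$, so the $s^2$ spots are disjoint. It contains the concentric square of side $\eta$, because $(1-\eta/2)^2+(4\eta s)^2\le1$. The whole block lies in the disk of radius 3 about the origin, which we call its *zone*.

Take the $q^2$ translates of the block by $(7a,7b)$, for $1\le a,b\le q$. Their zones are disjoint. Every spot contains a $u\times u$ array of points of the lattice $\Lambda^{-1}\mathbb Z^2$.

Through every lattice point of $[0,7q+3]^2$, draw the lines with directions $(\Lambda,j)$ and $(j,\Lambda)$, for integers $|j|\le\Lambda$. Add both closed half-planes of each line to the family. There are $O(\Lambda)$ directions and $O(\Lambda^2q)$ lines in each, so the family has $4sq^2+O(\Lambda^3q)=O(s^{35})$ members. Let $\Theta$ be the set of angles of these directions and their opposites. Consecutive angles differ by at most $1/\Lambda$.

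Let $H$ be $1/2$-dominating, and suppose that some zone contains fewer than $s^2$ sites. Call these sites *near*. Some spot of that zone contains no site. Take a point $x$ of its array, and a distribution serving $x$ at level $1/2$.

The random site lies, on average, in at least two of the four disks of the spot. A near site lies in at most three of them, and any other site in none. Hence the near sites have total mass at least $2/3$.

Let $\nu$ be the distribution of the direction from $x$ to the random site. A closed semicircle with ends in $\Theta$ has mass at least $1/2$, so an open one has mass at most $1/2$. For $\theta,\theta'\in\Theta$ with $\theta<\theta'<\theta+\pi$, compare $(\theta,\theta+\pi)$ with $[\theta',\theta'+\pi]$. Removing their common part gives

$$\nu\big((\theta,\theta')\big)\le\nu\big([\theta+\pi,\theta'+\pi]\big).\tag{3}$$

Enclose the direction of each near site in an open arc of length at most $2/\Lambda$ with ends in $\Theta$. Let $A$ be the union of the closures of these arcs. Its length is less than $\pi$. Summing (3) over the components of $A$ gives $\nu(A+\pi)\ge2/3$. The sites that are not near have mass at most $1/3$, so some near site has its direction in $A+\pi$.

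Thus two near sites subtend an angle of at least $\pi-2/\Lambda$ at $x$. The zone has diameter 6, so $x$ is within $12/\Lambda$ of the line through them. One line passes this close to at most $35u$ points of the array, and there are fewer than $s^4/2$ pairs of near sites. Since $x$ was any point of the array, $u^2\le35us^4/2$. This contradicts $u=18s^4$.

Therefore $|H|\ge q^2s^2=s^{36}$. Lemma 2 replaces the family by disks of two radii. For general $n$, take the largest admissible $s$ and repeat demand points. □

Theorems 2 and 4 also hold, with $\lfloor n/p\rfloor$ in place of $n$, if the list need only work for one given $p$. Take $p$ distant copies of the example. If the list is too short for one copy, Lemma 1 and the minimax theorem give importances of total 1 on each copy, all coverable by one point, of which every site covers less than $\alpha$. Then $p$ sites cover less than $\alpha p$, while the optimal value is $p$.

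## AN UPPER BOUND

In this section we show that the factor $\delta^3$ in Theorem 2 is essentially correct.

The idea is easiest to see for half-planes. Suppose that $K$ segments pass through $x$ and have sites at both ends. A half-plane containing $x$ contains at least one end of each segment. If it also contains one whole segment, then it contains a random end with probability at least $1/2+1/(2K)$.

We construct such segments inside small cells, where circles behave like lines. The subdivision follows the proof of the Szemerédi–Trotter bound by Clarkson *et al.* [11]. Circles that cross a cell more than once need a separate argument.

Three published results are used.

*Property 1* (cuttings [12, 13]): For $n$ circles and $1\le r\le n$, the plane can be divided into $O(r^2)$ cells whose interiors are each met by at most $n/r$ circles. Each cell is bounded by at most two vertical sides and two circular arcs, one above and one below.

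*Property 2* (Marcus and Tardos [14]): Any $n$ distinct circles, no two tangent, can be cut at $O(n^{3/2}\log n)$ points into arcs of which any two meet at most once.

*Property 3* (Goodman, Pollack, Wenger and Zamfirescu [15]): Every finite arrangement of pseudolines in the projective plane extends to a topological projective plane. That is, it is part of a continuous system of pseudolines in which any two points lie on exactly one member and any two members cross exactly once.

### Dividing the plane

Fix an integer $k\ge2$, and let $M=k^3$ and $G=k^{12}$. Assume for now that $n\ge G$.

Enlarge the disks slightly so that the circles are distinct, no two are tangent, and every non-empty intersection has interior points. This does not change the intersecting subfamilies.

Apply Property 1 with $r=n/G$. For each maximal set, reserve a small closed ball interior to its intersection and to one cell. Shrink each cell slightly, truncating it if it is unbounded, so that its balls remain in its interior. We obtain disjoint closed topological disks $\Sigma$, each bounded by four segments or circular arcs. With a generic shrinking, the circles cross $\partial\Sigma$ transversally, away from its corners and from one another.

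Call $\Sigma$ *bad* if it contains a whole circle, or two arcs of the circles that meet twice. In the second case it contains a cut point of Property 2. So there are $O(n^{3/2}\log n)$ bad cells.

Let $\Sigma$ be a good cell. Each circle crosses $\partial\Sigma$ at most eight times, so it meets $\Sigma$ in at most four disjoint arcs. There are $g\le4G$ arcs altogether.

Map $\Sigma$ homeomorphically onto a convex polygon with $2g+3$ sides, sending the ends of the arcs to interior points of different sides. Extend each arc outside the polygon along the straight line through its ends. Choose the polygon and the ends so that no two of these straight lines and the side lines are parallel.

Two arcs with interlacing ends cross once inside the polygon, and their extensions do not meet. Two arcs whose ends do not interlace are disjoint, and their extensions cross once outside. Each extended arc also crosses each side line once. So the extended arcs, the side lines and the line at infinity form an arrangement of pseudolines.

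Apply Property 3. *From now on, lines, segments, rays, triangles and convexity in $\Sigma$ refer to this topological plane.* They have the usual order and separation properties, and no distances will be used. Each arc is the intersection of $\Sigma$ with a line, which we call an *arc line*.

The next lemma is the standard random sampling argument [10, Section 4.6].

*Lemma 3:*

Let $N\ge2$ and $1\le t\le N$. Given at most $N$ lines, a convex polygon with $v\le3N$ sides can be divided into $O(v+(N/t)^2\log^2N)$ triangles whose interiors are each met by at most $t$ of the lines.

*Proof:*

Consider the corners of the polygon and the points where the lines cross each other or its sides. There are $O(N^4)$ segments joining two of these points. Select each line independently with probability $\min\{1,C\log N/t\}$.

A segment crossed by more than $t/3$ lines is crossed by no selected line with probability at most $N^{-C/3}$. So, for a large constant $C$, some selection of $O((N/t)\log N)$ lines crosses every such segment.

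Cut the polygon along these lines, and triangulate the pieces by diagonals. This gives the stated number of triangles. Each side of a triangle is crossed by at most $t/3$ lines, and a line meeting the interior crosses a side. □

By Lemma 3, divide $\Sigma$ into $O(k^{18}\log^2k)$ *large triangles* $\sigma$, each with interior met by at most $M$ arcs. Divide each large triangle into $O(k^2\log^2k)$ *small triangles* $\tau$, each with interior met by at most $k^2$ arcs.

In each reserved ball choose a *test point* that lies on no side of a triangle. It is enough to serve the test points. They lie on no circle, and different test points cover different sets. Hence a bad cell contains $O(G^2)$ of them, a large triangle $O(M^2)$, and a small triangle at most $k^4$.

### Choosing sites in a small triangle

Let $\operatorname{ray}(h,x)$ be the ray that starts at $h$ and passes through $x$.

*Lemma 4:*

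A small triangle $\tau$ contains a set $H_\tau$ of $O(k\log k)$ points, including its corners, with the following property. Let $x\notin H_\tau$ be a test point in $\tau$. Then for every arc line $\ell$, apart from at most $k$ that meet the interior of $\tau$, there is $h\in H_\tau$ such that $\operatorname{ray}(h,x)$ lies in the closed side of $\ell$ containing $x$.

*Proof:*

First let $\ell$ miss the interior of $\tau$. Suppose that the rays from all three corners through $x$ cross $\ell$ beyond $x$. The line of the ray with an outermost crossing point has the other two crossing points on one side. It therefore has the other two corners together on the opposite side. But a line through a corner and an interior point of a triangle separates the other two corners. So one of the corners is suitable for $\ell$.

The remaining arc lines bound at most $2k^2$ open half-planes $P$. We choose test points of $\tau$ one at a time. At any stage, let $U_P$ be the set of unchosen test points $x\in\tau\cap P$ for which no chosen $h$ has $\operatorname{ray}(h,x)\subset P$. Let $Z$ be the set of points that belong to more than $k$ of the sets $U_P$. We are finished when $Z$ is empty. Put

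$$n_P=|U_P\cap Z|,\qquad\Phi=\sum_P\ln(1+n_P).$$

The sets $U_P$ and $Z$ can only shrink. Initially $\Phi\le2k^2\ln(1+k^4)$.

A line through two points $x,h$ of $P$ meets $\partial P$ at most once. So at least one of $\operatorname{ray}(h,x)$ and $\operatorname{ray}(x,h)$ lies in $P$. We can therefore average as in the familiar construction of a dominating set in a tournament.

For $h\in U_P\cap Z$, let $d_P(h)$ be the number of points of $U_P\cap Z$, including $h$, that would leave $U_P$ if $h$ were chosen. Put $d_P(h)=0$ for other $h$. Then

$$\sum_{h\in Z}d_P(h)\ge n_P+\binom{n_P}2=\frac{n_P(1+n_P)}2.$$

Choosing $h$ reduces $\Phi$ by at least $\sum_Pd_P(h)/(1+n_P)$. If $Z\ne\emptyset$, the sum of these quantities over $h\in Z$ is at least $\frac12\sum_Pn_P>k|Z|/2$. So some choice reduces $\Phi$ by more than $k/2$. The process stops after at most $4k\ln(1+k^4)$ choices. □

### Disks that cross a large triangle more than once

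*Definition 2: narrow disk*

A disk is *narrow* in a large triangle $\sigma$ if at least two of its arcs meet the interior of $\sigma$. Those arcs are also called narrow. The triangle is *exceptional* if two narrow arcs cross in its interior.

A narrow disk may contain $x$ and neither end of a segment through $x$. The next two lemmas overcome this difficulty.

*Lemma 5:*

A good cell has $O(GM)$ exceptional triangles.

*Proof:*

Let narrow arcs $R$ and $R'$ cross inside $\sigma$. They belong to different circles. Let $L$ and $L'$, respectively, be other arcs of these circles that meet the interior of $\sigma$. Two circles have at most two common points, so $R'$ misses $L$ or $R$ misses $L'$. Name the arcs so that $R'$ misses $L$, and charge $\sigma$ to the ordered pair $(L,R)$. There are at most $12G$ such pairs.

Suppose that $\sigma_1,\dots,\sigma_t$ are charged to $(L,R)$, with $t\ge3$. Let $R'_i$ be the arc used for $\sigma_i$, and let it cross $R$ at $z_i$. Number the triangles in the order of the points $z_i$ along $R$. The arcs $R'_i$ are distinct, since each crosses $R$ only once.

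Join $z_1$ to $L$ by a segment in the interior of $\sigma_1$, and $z_t$ to $L$ by a segment in the interior of $\sigma_t$. Together with portions of $L$ and $R$, these form a simple closed curve in the interior of $\Sigma$.

For $1<i<t$, the arc $R'_i$ crosses this curve at $z_i$. Its ends are on $\partial\Sigma$, so it meets the curve again. It cannot do so on $R$ or on $L$. It therefore meets the interior of $\sigma_1$ or $\sigma_t$. Hence $t-2\le2M$. □

*Lemma 6:*

Let $\sigma$ be a large triangle that is not exceptional. We can mark at most six segments in $\sigma$, including its sides, so that the following holds. Every test point $x\in\sigma$ lies on a segment that has both ends on marked segments and is contained in every narrow disk containing $x$.

*Proof:*

The narrow arcs are non-crossing chords of $\sigma$. They cut it into convex regions, which form a tree under adjacency. If there is at least one chord, each leaf region contains a corner of $\sigma$ that belongs to no other region. So the tree has at most three leaves. Hence at most one region is bounded by more than two chords, and it is bounded by exactly three. Mark these three chords, if they exist, and the sides of $\sigma$.

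Let $Q$ be the region containing $x$. No narrow arc meets its interior, so $Q$ lies in every narrow disk containing $x$. It remains to find a suitable segment in $Q$.

If $Q$ is bounded by no chord or by three, its whole boundary is marked, and any segment across $Q$ through $x$ will do. If it is bounded by one chord $ab$, then $\operatorname{ray}(a,x)$ leaves $Q$ at a point of $\partial\sigma$.

Finally, let $Q$ be bounded by two chords $ab$ and $cd$, with $a,b,c,d$ in cyclic order. Possibly $b=c$ or $d=a$. If $\operatorname{ray}(a,x)$ leaves $Q$ on $\partial\sigma$, we are finished. Otherwise it leaves through an interior point of $cd$, so $x$ and $d$ lie strictly on the same side of the line $ac$. Beyond $c$, $\operatorname{ray}(c,x)$ stays on that side and meets neither $ab$ nor $cd$. It therefore leaves $Q$ on $\partial\sigma$. □

### Constructing the dominating set

*Step 1:* Take all test points in bad cells and in exceptional triangles.

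*Step 2:* In every other large triangle, take the ends of the marked segments and the points where arc lines cross them.

*Step 3:* In each small triangle $\tau$, take $H_\tau$.

Consider a marked segment between two consecutive sites of Step 2. The set of covered demand points is constant there, and the disks are closed. So every point of a marked segment can be replaced by a site that covers at least as much. We may therefore treat all points of marked segments as sites when forming distributions.

*Theorem 5:*

For $n\ge2$, arbitrary weights and $0<\delta\le1/2$,

$$m(1/2+\delta,n)=O\big(\delta^3n^2\log^8(1/\delta)+\delta^{-24}n^{3/2}\log n\big).$$

Moreover, $m(1/2,n)=O(n^{35/18}\log^5n)$.

*Proof:*

Let $x$ be a test point that is not a site. It lies in a small triangle $\tau$ within a non-exceptional large triangle $\sigma$. Form the following segments through $x$.

(i) For each $h\in H_\tau$, take the part of $\operatorname{ray}(h,x)$ in $\sigma$.

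(ii) For each of the at most $k$ lines $\ell$ excluded in Lemma 4, choose an end $h$ of $\ell\cap\sigma$, and take the part of $\operatorname{ray}(h,x)$ in $\sigma$.

There are $K=O(k\log k)$ segments, and their ends lie in $H_\tau$ or on $\partial\sigma$.

Let $B$ be a disk that contains $x$ and is not narrow in $\sigma$. Then $B$ contains either all of $\sigma$, or the part of $\sigma$ in the closed side of one arc line that contains $x$. So $B$ contains at least one end of every segment in $\sigma$ through $x$. By Lemma 4 and (ii), it contains both ends of at least one of our $K$ segments.

With probability $2/3$, choose a uniformly random end of the segment given by Lemma 6. With probability $1/3$, choose uniformly among the $2K$ ends of the segments in (i) and (ii). A narrow disk containing $x$ receives mass at least $2/3$. Any other disk containing $x$ receives at least

$$\frac23\cdot\frac12+\frac13\cdot\frac{K+1}{2K}=\frac12+\frac1{6K}.$$

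By Lemma 1, the sites are α-dominating for $\alpha=1/2+\gamma/(k\log k)$, where $\gamma>0$ is an absolute constant.

We now count the sites. A large triangle contributes $O(M)$ sites in Step 2 and $O(k^3\log^3k)$ in Step 3. By Lemma 5, the exceptional triangles of a good cell contribute $O(GM^3)=O(k^{21})$ sites in Step 1. So a good cell contributes $O(k^{21}\log^5k)$ sites, and there are $O(n^2/k^{24})$ cells. Each bad cell contributes $O(k^{24})$. The total is

$$O\big(n^2k^{-3}\log^5k+k^{24}n^{3/2}\log n\big).\tag{4}$$

If $n<G$, keeping all $O(n^2)$ maximal sets also satisfies (4).

Given $\delta$, take the largest $k\ge2$ with $k\log k\le\gamma/\delta$. Then $k$ is of order $1/(\delta\log(1/\delta))$, and (4) gives the first statement. If there is no such $k$, then $\delta$ is bounded below by a constant and we keep all maximal sets. The second statement follows from (4) with $k=\lceil n^{1/54}\rceil$. □

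By Theorems 2 and 5, for fixed $\delta$ and all large $n$, the ratio $m(1/2+\delta,n)/n^2$ lies between constant multiples of $\delta^3$ and $\delta^3\log^8(1/\delta)$. We have not determined the exponent of $n$ at $\alpha=1/2$, nor whether a linear list suffices there when all weights are equal.
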